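# Signal Recovery on Sparse Graphs: Experimentally Designed Sampling Gains Everything or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sparse graphs reward experimentally designed sampling, and by how much. In the noisy recovery of an approximately bandlimited signal of effective bandwidth $\kappa$ on $N$ nodes, no strategy saves more than a factor of order $N/\kappa$ over random sampling. We show that random graphs with a prescribed degree distribution obey an all-or-nothing law when $\kappa/N$ is a small constant. If the graph is regular, even active sampling saves only a constant factor. If two different positive degrees occur, in any fixed proportions, designed sampling saves $(N/\kappa)^{1-o(1)}$ under a mild tail condition, even when the degrees are bounded. For every scale-free graph of bounded arboricity, we find the sample complexity of designed and active sampling up to constants, at all bandwidths and noise levels. The known estimator based on sampling scores misses this optimum by a polynomial factor.

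## I. Introduction

Signal processing on graphs treats data on a network as a vector indexed by the nodes, and uses the eigenvectors of the adjacency matrix as a Fourier basis [3]. A basic question is whether it pays to choose the nodes at which a smooth signal is measured. Sampling sets for bandlimited signals were studied in [4], [5], and randomized designs in [6]. In [1], Chen, Varma, Singh and Kovačević introduced approximately bandlimited signals and argued that designed sampling outperforms random sampling on irregular graphs. In [2], they added minimax lower bounds and active sampling. In both papers, irregularity is a hypothesis on the eigenvectors, and the evidence that network models satisfy it is numerical.

In this paper, we determine the gain of design from the degrees alone, for standard models of sparse networks. The gain is the ratio of the numbers of samples that random and designed sampling need, each with its best estimator. When noise dominates, it lies between $1$ and $O(N/\kappa)$, and we prove the following.

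| Graph | Bandwidth | Gain |
|---|---|---|
| Random, regular | $\kappa=\theta N$ | $O(1)$ |
| Random, irregular, light-tailed degrees | $\kappa=\theta N$ | $\theta^{-1+o(1)}$ as $\theta\to0$ |
| Scale-free, bounded arboricity | any | $\Theta(N/\kappa)$ |
| Erdős–Rényi, constant mean degree | any | $(N/\kappa)N^{-o(1)}$ |

The first two rows are the main result. A random 4-regular graph falls under the first. If one node in a thousand has degree 3, the graph falls under the second. The reason is that the low frequencies move into rare neighborhoods with an unusually large spectral radius. The main difficulty is to show that these neighborhoods contain hardly more nodes than there are frequencies.

## II. Discrete Signal Processing on Graphs

We now fix notation. Let $G=(\mathcal V,A)$ be a simple undirected graph on $N$ nodes with 0/1 adjacency matrix $A$. Let $\lambda_0\ge\dots\ge\lambda_{N-1}$ be the eigenvalues, and $v_0,\dots,v_{N-1}$ any corresponding orthonormal eigenbasis. The graph Fourier transform of $x$ is $\hat x_k=\langle v_k,x\rangle$.

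The matrix $U_{(k)}$ has rows $v_0^T,\dots,v_{k-1}^T$ and columns $u_i$. Its row space is the bandlimited space $\mathrm{BL}(k)$, and $P_k$ is the projection onto it. The *spectral measure* of node $i$ is $\sum_k v_k(i)^2\delta_{\lambda_k}$. Its moments count closed walks at $i$.

For $S\subset\mathcal V$, let $\Pi_S$ be the coordinate projection, $x_S=\Pi_Sx$ and $A_S=\Pi_SA\Pi_S$. Let $S^+$ be $S$ together with its neighbors. We write $B(i,r)$ for the subgraph induced on the nodes within distance $r$ of $i$, and $\rho(\cdot)$ for the spectral radius of a graph.

If all degrees are at most $D$ and the edges can be oriented with out-degrees at most $a$, then [7]
$$\rho(G)\le 2\sqrt{aD}.\tag{1}$$
Indeed, $A=O+O^T$, where $O$ has row sums at most $a$ and column sums at most $D$. For forests, $a=1$.

The letters $c,C$ denote positive constants that may change from line to line.

## III. Problem Formulation

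We now describe the signals, the sampling strategies and the graphs.

### A. Graph Signal Model

**Definition 1** ([1], with bounded energy)**.** For $K\ge1$, $\beta\ge1$ and $\mu\ge0$, the class $\mathrm{ABL}(K,\beta,\mu)$ consists of the signals with $\|x\|\le1$ and
$$\sum_{k\ge K}(1+k^{2\beta})\hat x_k^2\le\mu\|x\|^2 .$$

The choice $\mu=0$ gives bandlimited signals. For a target error $\varepsilon$, the *effective bandwidth* is
$$\kappa=\max\{K,(\mu/\varepsilon)^{1/(2\beta)}\}.$$
Every signal in the class satisfies
$$\|x-P_kx\|^2\le\varepsilon(\kappa/k)^2\qquad\text{for }k\ge\kappa.\tag{2}$$
Throughout, $\varepsilon\le\varepsilon_0$ and $\kappa_0\le\kappa\le N$, where $\varepsilon_0,\kappa_0$ are absolute constants.

### B. Sampling & Recovery

A sample at node $i$ returns $x_i$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Nodes may be sampled repeatedly. *Random sampling* draws nodes independently and uniformly. *Experimentally designed sampling* chooses them in advance from the graph, possibly at random. *Active sampling* may also use earlier measurements.

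**Definition 2.** The sample complexities $M_{\rm rand}\ge M_{\rm des}\ge M_{\rm act}$ are the least numbers of samples with which some strategy of the given kind and some estimator $x^*$ achieve $\Pr(\|x^*-x\|^2\le\varepsilon)\ge2/3$ for every $x\in\mathrm{ABL}(K,\beta,\mu)$.

We compare them with two benchmarks,
$$m_{\rm low}=\kappa+\frac{\sigma^2\kappa^2}{\varepsilon},\qquad m_{\rm high}=\kappa+\frac{\sigma^2N\kappa}{\varepsilon}.$$
Sampling every node $\lceil3\sigma^2N/\varepsilon\rceil$ times shows that
$$M_{\rm des}\le3(N/\kappa)^2m_{\rm low}.\tag{3}$$

### C. Graph Models

Let $\nu$ be a degree distribution with finite mean that gives positive probability to some degree at least 3. Let $\hat\nu(j)\propto j\nu(j)$ be its size-biased version. In the Galton–Watson tree $\mathcal T_\nu$, the degrees are independent, with law $\nu$ at the root $o$ and law $\hat\nu$ elsewhere.

**Definition 3.** Graphs $G_N$ have *local law* $\nu$ when, for every $r$, the ball of radius $r$ around a uniformly chosen node converges in distribution to $B(o,r)$ in $\mathcal T_\nu$. We call $\nu$ *regular* when exactly one positive degree has positive probability, and *irregular* otherwise. We call it *light-tailed* when $\nu([j,\infty))\le Ce^{-j^\tau}$ for some $\tau>0$.

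Examples are random regular graphs, the erased configuration model, and Erdős–Rényi graphs of constant mean degree, for which $\nu$ is Poisson [8]. These converge in probability, so our conclusions hold for them with probability tending to one.

**Definition 4.** A graph is *scale-free* with parameters $a\in\mathbb N$, $\gamma\in(0,1)$ and $\chi\ge1$ when its edges can be oriented with out-degrees at most $a$, and its $j$th largest degree satisfies
$$\chi^{-1}(N/j)^\gamma\le d_{(j)}\le\chi(N/j)^\gamma\qquad\text{for all }j.$$

The degree condition is a power law with exponent $1+1/\gamma>2$. The orientation condition amounts to bounded arboricity. It holds for trees, for planar graphs, and for graphs grown by attaching each new node to at most $a$ older ones.

## IV. Recovery Strategy

We now settle random sampling, and then give a designed strategy whose cost depends on one property of the graph.

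### A. Recovery Strategy based on Random Sampling

**Theorem 1.** On every graph, $M_{\rm act}\ge c\,m_{\rm low}$ and $M_{\rm rand}\ge c\,m_{\rm high}$. If $\sigma^2\kappa\ge1$, then also $M_{\rm rand}\le C\,m_{\rm high}$. The constants are absolute.

*Proof.* The lower bounds are proved in Appendix A. For the upper bound, use Algorithm 1 of [1] with $k=\min\{N,\lceil3\kappa\rceil\}$. From samples $y_s$ at nodes $i_s$, it estimates $U_{(k)}x$ without bias by $\frac Nm\sum_{s=1}^m u_{i_s}y_s$. By (2), its mean square error is at most
$$\frac\varepsilon9+\frac Nm\sum_i\|u_i\|^2(x_i^2+\sigma^2)\le\frac\varepsilon9+\frac Nm(1+\sigma^2k).$$
Markov's inequality completes the proof. ∎

Thus, when $\sigma^2\kappa\ge1$, the cost of random sampling has the same order on all graphs, and the gain of design is at most $CN/\kappa$.

### B. Recovery Strategy based on Experimentally Designed Sampling

**Definition 5.** For $\Gamma\ge1$, a set $S$ is $(\Gamma,b)$*-observing* for $\mathrm{BL}(k)$ when $\|v_S\|^2\ge\|v\|^2/\Gamma$ on a subspace of $\mathrm{BL}(k)$ of codimension at most $b$. Equivalently, $P_k\Pi_SP_k$ has at most $b$ eigenvalues below $1/\Gamma$ on $\mathrm{BL}(k)$.

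The $b$ exceptional directions are handled by the following result.

**Active regression** (Chen and Price [9, Theorem 1.1])**.** Given a matrix $X$ with $b$ columns and $\zeta\in(0,1)$, a randomized procedure that sees only $X$ selects and weights $O(b/\zeta)$ rows. For every $y$, the weighted least squares solution $\tilde\xi$ and the full solution $\xi^*$ satisfy
$$\mathbb E\|X\tilde\xi-X\xi^*\|^2\le\zeta\|X\xi^*-y\|^2 .$$

**Algorithm 1.** The inputs are node sets $S,S'$ and parameters $k,\Gamma,n,\zeta$. Split $\mathrm{BL}(k)=W\oplus F$ orthogonally, where $F$ is spanned by the eigenvectors of $P_k\Pi_SP_k$ with eigenvalues below $1/\Gamma$.

1. Sample each node of $S$ exactly $n$ times. Fit $w^*\in W$ to the averages by unweighted least squares.
2. Form $X$ from $J=\lceil1/\zeta\rceil$ copies of the rows, indexed by $S'$, of an orthonormal basis matrix of $F$. The response for a copy of row $i$ is a fresh sample at $i$ minus $w_i^*$. Fit $f^*\in F$ by active regression, sampling only the selected rows.
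3. Return $x^*=w^*+f^*$.

All nodes are chosen before any measurement is taken.

**Lemma 1.** Let $S$ be $(\Gamma,b)$-observing for $\mathrm{BL}(k)$, where $k\ge C_0\sqrt\Gamma\,\kappa$ for a suitable absolute constant $C_0$. Suppose that $\|v_{S'}\|^2\ge\|v\|^2/2$ on $\mathrm{BL}(k)$, which always holds for $S'=\mathcal V$. Then
$$M_{\rm des}\le C\Big(|S|+b+\frac{\sigma^2}{\varepsilon}\big(\Gamma k|S|+b|S'|\big)\Big).$$

*Proof.* Write $x=w+f+z$ with $w\in W$, $f\in F$ and $z=x-P_kx$. The spaces $\Pi_SW$ and $\Pi_SF$ are orthogonal. Hence $\Pi_S(w^*-w)$ is the projection onto $\Pi_SW$ of $z_S$ plus the averaged noise, and
$$\mathbb E\|w^*-w\|^2\le\Gamma(\|z\|^2+\sigma^2k/n).$$

Put $g=w-w^*+z$ and condition on Step 1. The responses in Step 2 are $y=X\xi+e$, where $\xi$ represents $f$, and $e$ consists of copies of $g_{S'}$ plus noise. Therefore
$$\mathbb E\|X\xi^*-y\|^2\le J(\|g\|^2+\sigma^2|S'|),\qquad \mathbb E\|X\xi^*-X\xi\|^2\le J\|g\|^2+\sigma^2\dim F.$$
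Since $X^TX\succeq(J/2)\mathrm{Id}$ and $\dim F\le|S'|$, active regression gives $\mathbb E\|f^*-f\|^2\le8\|g\|^2+8\zeta\sigma^2|S'|$. As $x^*-x=f^*-f-g$,
$$\mathbb E\|x^*-x\|^2\le C\big(\Gamma\|z\|^2+\Gamma\sigma^2k/n+\zeta\sigma^2|S'|\big).$$
By (2), this is at most $\varepsilon/3$ for $n=\lceil C\Gamma\sigma^2k/\varepsilon\rceil$ and $1/\zeta=2+C\sigma^2|S'|/\varepsilon$. Apply Markov's inequality and count the samples. ∎

To find observing sets, we use a variant of the removable sets of [4].

**Lemma 2.** Let $0<\lambda\le\lambda_{k-1}$ and $0<\delta<1$. If $A_{H^c}$ has at most $b$ eigenvalues of modulus above $(1-\delta)\lambda$, then $H^+$ is $(1/\delta,b)$-observing for $\mathrm{BL}(k)$.

*Proof.* Write $v\in\mathrm{BL}(k)$ as $v=Au$, with $u\in\mathrm{BL}(k)$ and $\|u\|\le\|v\|/\lambda$. Outside $H^+$, the vector $v$ agrees with $A_{H^c}u$. If $u$ is orthogonal to the exceptional eigenvectors, this part has norm at most $(1-\delta)\|v\|$. ∎

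## V. Convergence Rates

We now state the results for each graph model.

### A. Random Graphs with a Prescribed Degree Distribution

**Theorem 2.** Let $G_N$ have local law $\nu$. There are $c,\eta,\theta_0>0$, depending only on $\nu$, with the following property. Let $\kappa/N\to\theta\in(0,\theta_0)$, with $K,\beta,\mu,\sigma,\varepsilon$ otherwise depending arbitrarily on $N$. Then for all large $N$:

- **(a)** If $\nu$ is regular, then $M_{\rm act}\ge c\,m_{\rm high}$.
- **(b)** If $\nu$ is irregular and light-tailed, then
$$M_{\rm des}\le\exp\!\big(\log^{1-\eta}(1/\theta)\big)\,m_{\rm low}.$$
- **(c)** If $\nu$ is irregular, with any tail, then $M_{\rm des}\le\phi(\theta)\,\theta^{-1}m_{\rm low}$, where $\phi$ depends only on $\nu$ and $\phi(\theta)\to0$ as $\theta\to0$.

Combining Theorems 1 and 2 gives the all-or-nothing law.

**Corollary 1.** Suppose also that $\sigma^2\kappa\ge1$. Let $N\to\infty$ and then $\theta\to0$. The gain $M_{\rm rand}/M_{\rm des}$ stays bounded if and only if $\nu$ is regular. If $\nu$ is irregular and light-tailed, the gain is $\theta^{-1+o(1)}$, which is the largest exponent possible on any graph. The same holds for $M_{\rm rand}/M_{\rm act}$.

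Part (b) rests on the following spectral result.

**Theorem 3.** Let $G_N$ have an irregular, light-tailed local law. There is $\eta>0$ such that the following holds for every sufficiently small $t>0$, with $I=\log(1/t)$ and $k=\lfloor tN\rfloor$. For large $N$, some set $S$ of size at most $k\exp(I^{1-\eta})$ is $(\exp(\log^4I),\,o(N))$-observing for $\mathrm{BL}(k)$.

Any such set has at least $k-o(N)$ nodes, so the size is optimal up to a factor $t^{-o(1)}$.

The main idea is to sample the neighborhoods whose spectral radius nearly reaches the cutoff frequency. Those that exceed the cutoff are few, because separated copies each contribute an eigenvalue. Those just below it could in principle be far more numerous. We rule this out by showing that a change in a single degree pushes them above the cutoff. The proofs are in Appendices A and B.

### B. Scale-Free and Erdős–Rényi Graphs

On scale-free graphs, the bound is nonasymptotic and loses only a constant.

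**Theorem 4.** On every scale-free graph,
$$c\,m_{\rm low}\le M_{\rm act}\le M_{\rm des}\le C\,m_{\rm low}.$$
For $\kappa\le cN^{\gamma/(1+\gamma)}$, it suffices to sample the $O(\kappa)$ nodes of largest degree equally often. Moreover, for $1\le k\le cN$,
$$\|U_{(k)}\|_{2,1}:=\sum_i\|u_i\|\ge c\,k\,(N/k)^{\gamma/2}.\tag{4}$$
The constants depend only on $a,\gamma,\chi$.

For example, fix $K,\beta,\sigma$ and $\mu>0$. As long as $\kappa\le N$, the optimal error of designed sampling is of order $m^{-\beta/(\beta+1)}$, whatever the size of the graph. That of random sampling is of order $(m/N)^{-2\beta/(2\beta+1)}$.

For Erdős–Rényi graphs, known eigenvalue estimates [10] let us cover every bandwidth.

**Theorem 5.** Fix $d,\xi>0$. With probability tending to one, the graph $G(N,d/N)$ satisfies $M_{\rm des}\le N^{\xi}m_{\rm low}$ for all $\kappa$ and $\sigma$.

Both proofs are in Appendix C.

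### C. Relation to Sampling Scores

Algorithm 2 of [1] draws node $i$ with probability proportional to $\|u_i\|$ and reweights the samples. At bandwidth $k$, noise contributes exactly $\sigma^2\|U_{(k)}\|_{2,1}^2/m$ to its mean square error. By (4), on scale-free graphs this exceeds the optimal order $\sigma^2k^2/m$ by a factor of at least $c(N/k)^\gamma$.

The type-2 condition of [1] implies $\|U_{(k)}\|_{2,1}=O(k)$, and simulations there suggested that scale-free graphs satisfy it at some bandwidth. By (4), the graphs of Definition 4 violate it whenever $k=o(N)$. Theorem 4 shows that the predicted gain is nevertheless attainable with a different estimator.

### D. Relation to Eigenvector Localization

Large degrees are known to create large eigenvalues [10], [11] and localized or semilocalized eigenvectors [12]–[14]. These results use degrees that diverge with $N$. For bounded disorder on a regular tree, rare regions are known to produce doubly exponential Lifshitz tails in the eigenvalue density [15], [16].

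Theorem 3 uses the rare-region idea of [15], [16], and its treatment of clusters is in the spirit of multiscale analysis [17]. To our knowledge, the comparison between the number of sampled nodes and the number of eigenvalues is new for bounded degrees. Tail estimates that are accurate only on a doubly logarithmic scale do not give it. We make no claim about individual eigenvectors.

## VI. Conclusions

On sparse random graphs, designed sampling has an unbounded advantage over random sampling exactly when the degree distribution is irregular. For light-tailed degrees, the advantage is essentially the largest possible. On scale-free graphs, it is the largest possible up to a constant.

Theorem 2 lets $N$ grow before $\theta$ shrinks, and the threshold $\theta_0$ given by its proof is very small. We leave open the bandwidths $\kappa=N^{1-c}$ for bounded degrees, and the exact exponent for arbitrary heavy-tailed $\nu$.

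## Appendix A. Lower Bounds

We use the standard method of a Gaussian prior.

**Lemma 3.** Let $k=\lfloor c_0\kappa\rfloor$ for a small absolute constant $c_0$. Let $F\subset\mathrm{span}(v_1,\dots,v_k)$ have dimension $n\ge1$ and projection $P_F$, and put $\ell_i=\|P_Fe_i\|^2$. Then
$$M_{\rm act}\ge c\Big(n+\frac{\sigma^2n^2}{\varepsilon\max_i\ell_i}\Big),\qquad M_{\rm rand}\ge c\,\frac{\sigma^2Nn}{\varepsilon}.$$

*Proof.* Let $x=v_0/2+z$ with $z\sim\mathcal N(0,s^2P_F)$ and $s^2=C_1\varepsilon/n$, where $C_1$ is a large constant. With probability at least $0.9$, we have $\|z\|^2\le10C_1\varepsilon$.

On this event $x$ is in the class, provided that $\varepsilon_0$ and $c_0$ are small. Indeed, $1/4\le\|x\|^2\le1$. The sum in Definition 1 vanishes if $k<K$, and otherwise is at most $20C_1\varepsilon k^{2\beta}\le20C_1c_0^2\mu\le\mu/4$. A valid strategy therefore succeeds under this prior with probability at least $0.6$.

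Even for adaptively chosen nodes $i_1,\dots,i_m$, the posterior of $z$ is Gaussian on $F$ with precision $s^{-2}\mathrm{Id}+\mathcal J$, where
$$\mathcal J=\sigma^{-2}\sum_{j=1}^m(P_Fe_{i_j})(P_Fe_{i_j})^T.$$
Suppose that $m\le n/2$ or $s^2\operatorname{tr}\mathcal J\le n/2$. Then $n'\ge n/2$ eigenvalues of the posterior covariance are at least $s^2/2$. By Anderson's inequality, the posterior probability of success is at most $\Pr(\chi^2_{n'}\le4n'/C_1)\le0.1$.

We always have $\operatorname{tr}\mathcal J\le m\max_i\ell_i/\sigma^2$, which gives the first bound. Under random sampling, $\operatorname{tr}\mathcal J\le10mn/(N\sigma^2)$ with probability at least $0.9$, which gives the second. ∎

Taking $n=k$ and using $\ell_i\le1$ proves the lower bounds of Theorem 1.

*Proof of Theorem 2(a).* Let $\Delta$ be the positive degree, let $p=\nu(\Delta)$, and let $\theta<p/4$. The spectral measure of the $\Delta$-regular tree is symmetric, atomless and compactly supported [18]. Choose $z>0$ so that it gives mass $2\theta/p$ to $(z,\infty)$.

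By the method of moments, there is $r$ with the following property. At any node whose $r$-ball is that of the regular tree, the spectral mass of $(z,\infty)$ lies between $3\theta/(2p)$ and $3\theta/p$. There are $(p-o(1))N$ such nodes. Summing over them shows that more than $\theta N$ eigenvalues exceed $z$, so $\lambda_k>z$ for the $k$ of Lemma 3.

Hence $\sum_{j\le k}v_j(i)^2$ is at most $3\theta/p$ at these nodes, and it is zero at isolated nodes. Let $F$ consist of the vectors in $\mathrm{span}(v_1,\dots,v_k)$ that vanish on the remaining $o(N)$ nodes. Lemma 3 applies with $n=k-o(N)$ and $\max_i\ell_i\le3\theta/p$. ∎

## Appendix B. Irregular Degree Distributions

We pass from trees to finite graphs with the following observation.

**Lemma 4.** Suppose that for each fixed $s$, all but $o(N)$ of the radius-$s$ balls in $G_N\setminus H_N$ have spectral radius at most $z$. Then for every $z'>z$, the matrix $A_{H_N^c}$ has $o(N)$ eigenvalues of modulus above $z'$.

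*Proof.* At the center of such a ball, the spectral measure of $A_{H_N^c}$ has $2s$th moment at most $z^{2s}$. Its mass outside $[-z',z']$ is thus at most $(z/z')^{2s}$. Sum over the nodes, let $N\to\infty$, and then let $s\to\infty$. ∎

### Proof of Theorem 3

Constants depend only on $\nu$, and $I$ is large. Fix positive degrees $d_-<d_+$ in the support of $\nu$, with $d_+\ge3$. Put
$$h=\lceil\log I\rceil,\quad \delta=e^{-2h^3},\quad L=h^6,\quad n=\lceil I^{1-\omega}\rceil,\quad r=6nL,$$
where the constant $\omega\in(0,1)$ is fixed in Step 2. By the tail condition, there is an integer $D=I^{O(1)}$ such that $\nu$ and $\hat\nu$ both give $(D,\infty)$ mass at most $t^2$. Put
$$Q=(D+1)^{3r}=\exp\big(O(I^{1-\omega}h^7)\big).$$

We realize $\mathcal T_\nu$ inside the tree $\mathbb U$ in which every node has a countable list of children. Give the nodes independent labels $d_i$, with law $\nu$ at $o$ and law $\hat\nu$ elsewhere. Join $o$ to its first $d_o$ children, and every other node $i$ to its first $d_i-1$ children. The component of $o$ in this forest is $\mathcal T_\nu$. In the other components, we also treat the labels as degrees. Let $\mathbb U_D$ be the subtree of $\mathbb U$ that uses only the first $D$ children of each node.

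Call a node *tame* if its ball of radius $3r$ is a tree whose nodes have degree at most $D$ in the whole graph. Let $\Omega$ be the event that all labels in $\mathbb U_D$ down to depth $3r+1$ are at most $D$. Then $\Pr(\Omega^c)\le(D+1)Qt^2\le t$. On $\Omega$, the root and its neighbors are tame.

**Step 1: the cutoff frequency.** Let $E$ be the largest number such that
$$\Pr\big(o\text{ is tame and }\rho(B(o,r))\ge E\big)\ge Qt.$$
It exists because tame nodes have finitely many possible balls. By maximality, the event
$$\mathcal E=\{o\text{ is tame and }\rho(B(o,r))>E\}$$
has probability less than $Qt$.

In $G_N$, at least $(Qt-o(1))N$ tame nodes have $\rho(B(i,r))\ge E$. Choose among them greedily, keeping mutual distances above $2r+1$. Each choice excludes at most $(D+1)^{2r+1}$ nodes, so we obtain at least $tN$ disjoint, nonadjacent balls. Interlacing gives
$$\lambda_{k-1}\ge E.\tag{5}$$

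**Step 2: a spectral gap away from rare nodes.** Let $q$ be the largest integer with $\hat\nu([q+1,\infty))\ge e^{-\sqrt I}$. Then $q\ge d_+-1\ge2$. Let $R$ be the largest integer with $q^{R-1}\le I^{1/4}$. Then $1\le R\le h$.

A complete $q$-ary tree of depth $R$ has at most $2q^{R-1}$ internal nodes. So $\mathcal T_\nu$ contains one rooted at the first child of $o$ with probability at least $c\exp(-2I^{3/4})>(Q+1)t$. Its spectral radius gives
$$E\ge2\sqrt q\cos\frac{\pi}{R+2}\ge\sqrt q.\tag{6}$$

We define *rich* nodes so that two properties hold.

- **(R1)** In a tree, every finite subforest without rich nodes has spectral radius at most $(1-h^{-2})E$.
- **(R2)** A fixed node of $\mathbb U$ is rich with probability at most $\exp(-I^{2\omega})$, and this event depends only on the labels within distance $h$ of it.

Let $R_0$ be a constant, chosen below.

*Case $R\le R_0$.* Call a node rich if its degree exceeds $q/5$. By (1) and (6), a forest without rich nodes has spectral radius at most $2\sqrt{q/5}<0.9E$. Since $q>I^{1/(4R_0)}$, the tail condition gives (R2) for small $\omega$.

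*Case $R>R_0$.* Put $\ell=\lfloor R/5\rfloor$. For a node $i$, let $Z_s$ count the paths of length $s$ from $i$ whose nodes, except possibly the last, have degree at most $q+1$. Call $i$ rich if its degree exceeds $q+1$ or $Z_\ell\ge q^\ell/2$.

To prove (R1), let $T$ be a finite subtree without rich nodes. Root it at a leaf and embed it in the infinite $q$-ary tree. Extend a vector $v$ on $T$ by zero, and put $f_i=q^{|i|/2}v_i$, where $|i|$ is the depth. For a node $j$ with parent $j'$, let
$$g_j=q^{-|j|}(f_j-f_{j'})^2=(v_j-v_{j'}/\sqrt q)^2 .$$
Expanding the squares gives
$$\sum_jg_j\le2\|v\|^2-v^TA_Tv/\sqrt q .$$

For $i\in T$, the function $f$ vanishes on at least half of the $q^\ell$ descendants $j$ that lie $\ell$ levels below $i$. Hence $f_i^2\le2q^{-\ell}\sum_j(f_i-f_j)^2$. Cauchy–Schwarz along each path then gives $v_i^2\le2\ell\sum g_j$, where the sum is over descendants at most $\ell$ levels below $i$.

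Summing over $i$ counts each $g_j$ at most $\ell$ times, so $\|v\|^2\le2\ell^2\sum_jg_j$. Therefore
$$\rho(T)\le2\sqrt q\Big(1-\frac1{4\ell^2}\Big)\le2\sqrt q\Big(1-\frac6{R^2}\Big).$$
By (6), $E\ge2\sqrt q(1-5/R^2)$. Thus $\rho(T)\le(1-R^{-2})E$, which proves (R1).

To prove (R2), note first that the degree exceeds $q+1$ with probability $O(e^{-\sqrt I})$. Now condition on the labels of the ancestors of $i$, and explore outward from $i$.

For $s\ge1$, each endpoint counted by $Z_s$ contributes between $0$ and $q$ to $Z_{s+1}$. At most one endpoint is an ancestor of $i$. The others contribute independently, each with mean at most $\vartheta q$ for a constant $\vartheta<1$. This is where irregularity enters: the label $d_-$ has fixed positive probability, and $(d_--1)/q\le(d_--1)/(d_+-1)<1$.

Let $\vartheta'=(1+\vartheta)/2$, choose $s_0$ with $\vartheta'^{s_0}<1/3$, and set $R_0=10(s_0+1)$. Suppose that $Z_\ell\ge q^\ell/2$. Since $Z_1\le3q/2$, some $s\in[\ell-s_0,\ell-1]$ has $Z_{s+1}>\vartheta'qZ_s$. This $s$ also has $Z_s\ge q^{\ell-s_0}/2$.

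By Hoeffding's inequality, the probability of this is at most $s_0\exp(-cq^{\ell-s_0})$. Finally, $q^{\ell-s_0}\ge q^{R/10}>I^{1/40}$, which proves (R2) for small $\omega$.

**Step 3: large clusters are negligible.** Link two nodes if their distance is at most $3L$. Call a node *crowded* if it belongs to a set of $n$ rich nodes that is connected under these links and has mutual distances above $2h$.

On $\Omega$, such a set containing $o$ lies in $\mathbb U_D$. It is the range of a walk with at most $2n$ links, so there are $\exp(O(nh^7))$ candidates. By (R2), the members of a candidate are rich independently. Thus
$$\Pr(\Omega\text{ holds and }o\text{ is crowded})\le\exp\big(O(nh^7)-nI^{2\omega}\big)\le t.\tag{7}$$

**Step 4: neighborhoods just below the cutoff are rare.** Call a tame node $i$ *resonant* if it lies in a subtree $T\subset B(i,r)$ with $\rho(T)\ge(1-\delta)E$ whose unit Perron vector $w$ has $w_i^2\ge e^{-h^3}$. We claim that
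$$\Pr(o\text{ is resonant})\le C(D+1)^{3h}Qt.\tag{8}$$

Suppose that $\Omega$ holds and $o$ is resonant, and write $\rho=\rho(T)\in[1,D]$. Adjacent entries of $w$ differ by a factor of at most $\rho$. So for $j\in T$ within distance $3h$ of $o$, the number $y=w_j/\rho\le1$ satisfies
$$y^2\ge e^{-h^3}D^{-6h-2}\ge6\delta .$$
Attach a new leaf to $j$, and extend $w$ by giving the leaf the value $y$. The Rayleigh quotient becomes
$$\rho\,\frac{1+2y^2}{1+y^2}\ge(1-\delta)(1+3\delta)E>E.\tag{9}$$
One of three cases occurs.

1. Some such $j$ has a neighbor outside $T$. Then $\mathcal E$ holds by (9), which has probability less than $Qt$.
2. The tree $T$ contains $B(o,3h)$, and some $j$ in this ball has degree below $d_+$. Resetting its label to $d_+$ adds a child, deletes nothing, and preserves $\Omega$. By (9), the modified labels lie in $\mathcal E$. For a fixed $j$, the probability of this is at most $\Pr(\mathcal E\mid d_j=d_+)\le CQt$. There are at most $(D+1)^{3h}$ positions $j$ in $\mathbb U_D$.
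3. All nodes of $B(o,3h)$ have degree at least $d_+\ge3$. Then the $2^{3h}\ge I^2$ nodes at depth $3h$ reached through first and second children all have labels at least $d_+$. This has probability at most $(1-\hat\nu(d_-))^{I^2}\le t$.

Adding these bounds and $\Pr(\Omega^c)$ proves (8).

**Step 5: deleting these nodes lowers the spectral radius.** Let $H$ consist of the nodes that are not tame, are crowded, or are resonant. We claim that, in any locally finite tree, every finite subtree $T$ avoiding $H$ satisfies
$$\rho(T)\le(1-\delta/2)E.\tag{10}$$

Suppose not. Let $v$ be the unit Perron vector of $T$, and write $\rho=\rho(T)$. Let $X$ be the set of nodes of $T$ within distance $L$ of a rich node of $T$. Let $Y=T\setminus X$, and let $P$ be the set of nonrich nodes of $T$.

Walks in $T$ of length $L$ from $Y$ stay in $P$, so $\rho^Lv_Y=(A_P^Lv)_Y$. By (R1),
$$\|v_Y\|\le\Big(\frac{1-h^{-2}}{1-\delta/2}\Big)^L\le e^{-h^4/2}.$$
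Since $v\ge0$, we get $v_X^TAv_X\ge\rho(1-2\|v_Y\|^2)\ge(1-\delta)E$. So some connected component $T'$ of $X$ has $\rho(T')\ge(1-\delta)E$.

Let $\mathcal R$ be the set of rich nodes of $T'$. Every node of $T'$ is within distance $L$ of $\mathcal R$, so $\mathcal R$ is connected under steps of length at most $2L+1$. Take a maximal subset of $\mathcal R$ with mutual distances above $2h$. It is connected under steps of length at most $2L+1+4h\le3L$. It has fewer than $n$ elements, because $T$ has no crowded node. Consequently
$$|\mathcal R|\le n(D+1)^{2h}=e^{O(h^2)},\qquad\operatorname{diam}T'\le3nL+4h+2L\le r .$$

Let $w$ be the unit Perron vector of $T'$. Then
$$\rho(T')\le w_P^TAw_P+2w_{\mathcal R}^TAw\le(1-h^{-2})E+2\rho(T')\|w_{\mathcal R}\|^2 .$$
Hence $\|w_{\mathcal R}\|^2\ge h^{-2}/4$, and some $i\in\mathcal R$ has $w_i^2\ge e^{-O(h^2)}\ge e^{-h^3}$. This node is resonant, contradicting $T\cap H=\emptyset$.

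**Step 6: the finite graph.** Define $H_N$ in $G_N$ by the same rules, which inspect a radius independent of $N$. Asymptotically, at most a fraction $t$ of the nodes fail to be tame or have a neighbor that does. Tame nodes have at most $D$ neighbors. By (7), (8) and local convergence,
$$|H_N^+|\le C(D+1)^{3h+1}QtN\le k\exp(I^{1-\omega/2})$$
for large $N$.

All but $o(N)$ balls of any fixed radius are trees. By (10) and Lemma 4, only $o(N)$ eigenvalues of $A_{H_N^c}$ exceed $(1-\delta/4)E$ in modulus. By (5) and Lemma 2, the set $H_N^+$ is $(4/\delta,o(N))$-observing. Since $4/\delta\le\exp(\log^4I)$, the theorem follows. ∎

### Proof of Theorem 2(b) and (c)

For (b), put $I_0=\log(1/\theta)$ and apply Theorem 3 with $t=\theta\exp(\log^4I_0)$. Then $\Gamma\le\exp(\log^4I_0)$, so $k\ge C_0\sqrt\Gamma\kappa$ for small $\theta$. Each of $\Gamma$, $k/\kappa$ and $|S|/\kappa$ is at most $\exp(2I_0^{1-\eta})$. Also $b=o(\kappa)$ and $bN=o(\kappa^2)$. Lemma 1 with $S'=\mathcal V$ gives (b), after halving $\eta$.

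For (c), bounded $\nu$ is covered by (b), so let $\nu$ be unbounded and fix $D$. A positive fraction of the nodes have degree at least $25D$ and a 3-ball of size at most some constant. A greedy choice gives $\theta_DN$ disjoint, nonadjacent stars of this degree, for some $\theta_D>0$. Thus $\lambda_{k-1}\ge5\sqrt D$ for $k\le\theta_DN$.

Let $H$ be the set of nodes of degree above $D$. By (1) and Lemmas 4 and 2, the set $H^+$ is $(2,o(N))$-observing for these $k$. Its limiting density $\phi_D$ is the probability that $o$ or a neighbor has degree above $D$, and $\phi_D\to0$ as $D\to\infty$. Lemma 1 gives $M_{\rm des}\le C\phi_D\theta^{-1}m_{\rm low}$ whenever $\theta<c\theta_D$. ∎

## Appendix C. Scale-Free and Erdős–Rényi Graphs

### Proof of Theorem 4

Let $1\le k\le cN$, $j=24ak$ and $\lambda=\sqrt{d_{(j)}}/4$, so that $\lambda^2$ is of order $(N/k)^\gamma$. Let $H$ consist of the $C_2j$ nodes of largest degree. By (1), we can choose the integer $C_2$ so that $\|A_{H^c}\|\le\lambda/4$. We then choose $c$ so that $C_2j\le N$ and $4aC_2\le\lambda$.

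**The cutoff frequency.** The set $H$ spans at most $a|H|$ edges. So among the $j$ nodes of largest degree, a set $J$ of at least $j/2$ have at most $4aC_2\le\lambda$ neighbors in $H$. Let $W$ be the submatrix of $A$ with rows $H^c$ and columns $J$. Each column contains at least $d_{(j)}/2$ ones.

Normalize the columns to obtain $\tilde W$, and split its entries by the orientation of the edges. The part directed into $J$ has at most $a$ entries per row, so its squared norm is at most $a$ by Cauchy–Schwarz. The other part has at most $a$ entries per column and $d_{(j)}$ per row, each at most $(2/d_{(j)})^{1/2}$. Its squared norm is thus at most $2a$. Hence $\|\tilde W\|^2\le6a$.

The squared singular values of $\tilde W$ sum to $|J|$, so at least $|J|/(12a)\ge k$ of them are at least $1/2$. Therefore $W$ has $k$ singular values that are at least $2\lambda$. The diagonal blocks of $A_{J\cup H^c}$ have norm at most $\lambda$. Weyl's inequality and interlacing give $\lambda_{k-1}\ge\lambda$.

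Since $\|u_i\|\le1$, summing over oriented edges yields
$$k\lambda\le\operatorname{tr}(AP_k)=2\sum_{i\to i'}\langle u_i,u_{i'}\rangle\le2a\sum_i\|u_i\|,$$
which is (4).

**The hubs are observing.** We use a reflection argument related to the $\tan2\Theta$ theorem of [19]. Write $U=U_{(k)}$, $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_{k-1})$ and $X=U(\Pi_H-\Pi_{H^c})U^T$. Then $\Lambda X+X\Lambda=2U(A_H-A_{H^c})U^T$, so
$$X=2\int_0^\infty e^{-s\Lambda}U(A_H-A_{H^c})U^Te^{-s\Lambda}\,ds .$$

Every real $z$ satisfies $z\ge-\lambda/4-z^2/\lambda$. Applying this on the block $H$ gives
$$A_H-A_{H^c}\succeq-\tfrac\lambda4\mathrm{Id}-A_H^2/\lambda .$$
Since $\Lambda\succeq\lambda\,\mathrm{Id}$, integration yields $X\succeq-\frac14\mathrm{Id}-Y$, where $Y\succeq0$ and
$$\operatorname{tr}Y=\lambda^{-1}\operatorname{tr}(\Lambda^{-1}UA_H^2U^T)\le2a|H|/\lambda^2 .$$
Thus $U\Pi_HU^T=(\mathrm{Id}+X)/2\succeq\frac38\mathrm{Id}-\frac12Y$. At most $b=8a|H|/\lambda^2$ eigenvalues of $Y$ exceed $1/4$, so $H$ is $(4,b)$-observing.

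**The exceptional directions.** By Lemma 2, $\|v_{H^+}\|^2\ge\frac34\|v\|^2$ on all of $\mathrm{BL}(k)$. Summing the degrees in $H$, and using $\gamma<1$, gives $|H^+|\le Ck\lambda^2$. Hence $b|H^+|\le Ck^2$.

Lemma 1 with $k=\lceil2C_0\kappa\rceil$, $S=H$ and $S'=H^+$ now gives $M_{\rm des}\le Cm_{\rm low}$. If this $k$ exceeds $cN$, use (3) instead. If $\kappa\le cN^{\gamma/(1+\gamma)}$, then $b<1$ and Step 2 of Algorithm 1 is empty. The lower bound is Theorem 1. ∎

### Proof of Theorem 5

Put $L_k=\log(N/k)/\log((\log N)/d)$. For fixed $\xi,\xi'\in(0,1)$, call a node heavy if its degree is at least $\xi'L_1$. The following hold with probability tending to one [10, Proposition 1.9, Corollary 1.13, Lemma 2.5].

- Uniformly in $k\le N^{1-\xi}$, both $\lambda_{k-1}$ and $\sqrt{d_{(k)}}$ equal $(1+o(1))\sqrt{L_k}$.
- Every heavy node has $O(1/\xi')$ neighbors that are heavy or adjacent to another heavy node.

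A standard union bound also gives a constant $a=a(d)$ such that every set of $s$ nodes spans at most $as/2$ edges. Repeatedly removing a node of least degree then orients the graph with out-degrees at most $a$. Set $\xi'=\xi^2/(256a)$.

By the second fact, the edges split into vertex-disjoint stars and a graph of maximum degree at most $\xi'L_1$. Suppose that $\kappa\le N^{1-3\xi}$, and put $k=\lceil2C_0\kappa/\sqrt\xi\rceil$. Let $H$ consist of the $\lfloor kN^\xi\rfloor$ nodes of largest degree. By (1),
$$\|A_{H^c}\|\le(1+o(1))\sqrt{L_k-\xi L_1}+\tfrac\xi8\sqrt{L_1}\le(1-\xi/4)\lambda_{k-1}.$$
Moreover $|H^+|\le|H|\log N$. Lemmas 2 and 1 give $M_{\rm des}\le N^{2\xi}m_{\rm low}$. For larger $\kappa$, (3) gives $M_{\rm des}\le3N^{6\xi}m_{\rm low}$. Since $\xi$ is arbitrary, the theorem follows. ∎
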